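# The critical condition number for split equilibrium algorithms with generalized resolvents in Banach spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Halpern-type method of Abass et al. for split equilibrium and fixed point problems, with its sign corrected. Its search direction comes from applying the duality mapping to the residual of a generalized (Bregman) resolvent. For monotone problems that satisfy an error bound with constant $\tau>1$, we find the exact convergence threshold in every uniformly convex and uniformly smooth range space of dimension at least two. It is given by a geometric constant $\lambda_*$. If $\tau\lambda_*<1$, the method converges strongly under standard assumptions, with damped step sizes that do not use the operator norm. If $\tau\lambda_*>1$, it can stall at a non-solution for all nonnegative step sizes.

We determine $\lambda_*$ within a factor of ten from the Hessians of a power of the norm, and exactly for Hilbert spaces. It is infinite for $L_r$, $r\ne2$, and for spaces not isomorphic to a Hilbert space. Replacing the duality mapping by any other function of the residual cannot raise the threshold above $1+2/\lambda_*$ when $\lambda_*$ is finite, or above $3$ when it is infinite.

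## 1. Introduction

Throughout, Banach spaces are real, uniformly convex and uniformly smooth. For such a space $E$ and $s>1$, the derivative of $\frac1s\|\cdot\|^s$ is the duality mapping $J^s_E$. It is strictly monotone, homogeneous of degree $s-1$ and uniformly continuous on bounded sets. The associated Bregman distance is
$$\Delta_s(x,y)=\tfrac1s\|y\|^s-\tfrac1s\|x\|^s-\langle J^s_Ex,y-x\rangle .$$
The Bregman projection $\Pi_Cx$ onto a nonempty closed convex set $C$ minimizes $\Delta_s(x,\cdot)$ over $C$. It is the point $w\in C$ with
$$\langle J_E^sx-J_E^sw,\;y-w\rangle\le0\qquad\forall y\in C. \tag{1.1}$$

Equilibrium problems go back to Blum and Oettli [3], and Kazmi and Rizvi [7] studied their split form in Hilbert spaces. Mahato, Noor and Sahu [11] treated equilibrium problems for trifunctions. Abass et al. [1] combined these settings as follows.

Let $D\subset E_1$ and $G\subset E_2$ be nonempty, bounded, closed and convex, and let $A:E_1\to E_2$ be bounded and linear. Given trifunctions $F_1$ on $D$ and $F_2$ on $G$, and mappings $T_1,\dots,T_N:D\to D$, find a common fixed point $x$ of the $T_i$ such that $Ax\in G$ and
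$$F_1(y,x,x)\ge0\quad\forall y\in D,\qquad F_2(y,Ax,Ax)\ge0\quad\forall y\in G. \tag{1.2}$$
We write $\Gamma$ for the solution set.

Let $E_1$ be $p$-uniformly convex, where $p\ge2$ and $1/p+1/q=1$, and let $\dim E_2\ge2$. Put $J_1=J^p_{E_1}$ and $J=J^s_{E_2}$, and let $T_r^{F_1}$ and $T_r^{F_2}$ be the resolvents built from $J_1$ and $J$ (see Lemma 2.2). We allow any $s>1$, which covers both $s=2$ and $s=p$. With $T_0=I$ and $u,x_1\in D$, consider
$$
\begin{cases}
d_n=Ax_n-T^{F_2}_{r_n}Ax_n,\\
a_n=J_1^{-1}\big(J_1x_n-t_nA^*\Phi(d_n)\big),\qquad u_n=T^{F_1}_{r_n}a_n,\\
y_n=J_1^{-1}\big(\sum_{i=0}^N\alpha_{n,i}J_1T_iu_n\big),\\
x_{n+1}=J_1^{-1}\big(\beta_nJ_1u+(1-\beta_n)J_1y_n\big).
\end{cases}\tag{1.3}
$$
Here $t_n\ge0$, $r_n>0$, $\beta_n,\alpha_{n,i}\in(0,1)$ and $\sum_i\alpha_{n,i}=1$.

**Definition 1.1.** A *residual rule* is any mapping $\Phi:E_2\to E_2^*$ with $\|\Phi(d)\|=\|d\|^{p-1}$.

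No continuity is required. The normalization is harmless, since positive factors can be absorbed into $t_n$.

The method of [1] is (1.3) with $\Phi=J^p_{E_2}$ and self-adaptive steps of the kind introduced by López et al. [10]. It is printed with the opposite sign, which we regard as a misprint. Its convergence proof rests on
$$\langle J^p_{E_2}d_n,\;Ax_n-Az\rangle\ge\|d_n\|^p,\qquad z\in\Gamma$$
(see [1, (3.4)]). This inequality holds for metric projections, which are used in the range space by Schöpfer, Schuster and Louis [13]. A generalized resolvent, however, gives information about $JAx_n-J(Ax_n-d_n)$, and this functional need not be parallel to $Jd_n$. We determine how much of the convergence theorem survives.

**Definition 1.2.** Let $\tau\ge1$ and $\widehat D=J_1^{-1}(\operatorname{conv}J_1D)$. Problem (1.2) is *$\tau$-conditioned* if
$$\|Ax-Az\|\le\tau\,\|Ax-T^{F_2}_{r_n}Ax\|\qquad\forall x\in\widehat D,\ z\in\Gamma,\ n\ge1. \tag{1.4}$$

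The bounded set $\widehat D$ contains all $x_n$, and it equals $D$ when $J_1$ is linear. Condition (1.4) forces $A\Gamma$ to be a single point, although $\Gamma$ may be large. It holds with $\tau=1$ when $G$ is a point. Related error bounds are used in Hilbert spaces to obtain rates [15]. Here the size of $\tau$ decides whether the method converges at all.

For $y,d\in E_2$ with $d\neq0$, put
$$m(y,d)=\frac{\|d\|\,\big(Jy-J(y-d)\big)}{\langle Jy-J(y-d),d\rangle},\qquad \varphi_d=m(d,d).$$
Thus $\langle m(y,d),d\rangle=\|d\|$, $m(cy,cd)=m(y,d)$ for $c>0$, and $\varphi_d$ is the norming functional of $d$. Define
$$\lambda(\Phi)=\sup\{\langle m(y,d),h\rangle:\ y\in E_2,\ d\ne0,\ \|h\|\le1,\ \langle\Phi(d),h\rangle\le0\}, \tag{1.5}$$
and let $\lambda_*=\lambda(J^p_{E_2})\in[0,\infty]$. This number depends only on $E_2$ and $s$.

Under the standing assumptions of Section 2, and for $\tau>1$, we show that $1/\lambda_*$ is the exact threshold for the method of [1]. We also bound the threshold of every other residual rule (Corollary 3.6) and compute $\lambda_*$ up to absolute constants (Theorem 3.4). Even for a Hilbert range space the threshold is finite when $s\ne2$. It then equals $2\sqrt{s-1}/|s-2|$, and no residual rule improves it (Corollary 3.7).

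The closest geometric work known to us is that of Kovalev and Maldonado [9] and Kovalev [8] on $\delta$-monotone mappings. It relates angle bounds for the increments of a gradient to the eccentricity of the Hessian, and we borrow that idea. Strong monotonicity and Lipschitz continuity of duality mappings are studied in [18]. We know of no earlier convergence threshold for (1.3).

## 2. Preliminaries

We always assume the following.

- **(H1)** Each bifunction $B(x,y)=F_j(y,x,x)$ satisfies $B(x,x)=0$, $B(x,y)+B(y,x)\le0$ and $\limsup_{t\downarrow0}B(x+t(z-x),y)\le B(x,y)$. Also, $B(x,\cdot)$ is convex and lower semicontinuous.
- **(H2)** $\Delta_p(T_ix,z)\le\Delta_p(x,z)$ for $x\in D$ and $z\in \operatorname{Fix}T_i$. If $v_n\rightharpoonup v$ and $v_n-T_iv_n\to0$, then $v=T_iv$.
- **(H3)** $\Gamma\ne\emptyset$.

The continuous trifunctions of [1] satisfy (H1) if in addition $F(x,y,z)+F(y,x,z)\le0$. Indeed, $B(x,y)+B(y,x)$ is then at most both $-\alpha(x,y)$ and $-\alpha(y,x)$, and [1] assumes $\alpha(x,y)+\alpha(y,x)\ge0$. Some such addition is needed. The trifunction $F(y,x,z)=-x(y-x)$ on $[-1,1]$ meets the hypotheses printed in [1] with $\alpha=0$, yet for $s=2$ and $r=1$ its resolvent at $0$ is the whole interval.

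**Lemma 2.1** (see [16] and [1, Section 2]). *There is $C_q>0$ such that*
$$\|\xi-\zeta\|^q\le\|\xi\|^q-q\langle\zeta,J_1^{-1}\xi\rangle+C_q\|\zeta\|^q\qquad\forall\xi,\zeta\in E_1^*. \tag{2.1}$$
*For bounded sequences in $E_1$, $\Delta_p(v_n,w_n)\to0$ implies $v_n-w_n\to0$. If $J_1x=\beta J_1u+(1-\beta)J_1y$ with $\beta\in[0,1]$, then*
$$\Delta_p(x,z)\le(1-\beta)\Delta_p(y,z)+\beta\langle J_1u-J_1z,x-z\rangle. \tag{2.2}$$

**Lemma 2.2** ([12]). *Let $B$ satisfy (H1) on a nonempty closed convex set $C\subset E$. For $r>0$ and $x\in E$ there is exactly one $w=T_rx\in C$ with*
$$B(w,y)+\tfrac1r\langle J^s_Ew-J^s_Ex,y-w\rangle\ge0\qquad\forall y\in C.$$
*The set of equilibria of $B$ is closed and convex, and every equilibrium $z$ satisfies*
$$\Delta_s(x,z)-\Delta_s(x,w)-\Delta_s(w,z)=\langle J^s_Ex-J^s_Ew,w-z\rangle\ge0. \tag{2.3}$$

We also use a standard consequence. If $\liminf r_n>0$, $v_n\rightharpoonup v$ and $v_n-T_{r_n}v_n\to0$, then $v$ is an equilibrium. Indeed, monotonicity and weak lower semicontinuity give $B(y,v)\le0$ for all $y\in C$, and Minty's argument applies.

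**Lemma 2.3** ([17]). *Let $c_n\ge0$ and $c_{n+1}\le(1-\beta_n)c_n+\beta_n\delta_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\limsup\delta_n\le0$. Then $c_n\to0$.*

The norm of $E_2$ need not be twice differentiable, so we work with averages. Let $X\subset E_2$ be a finite-dimensional subspace and let $f=\frac1s\|\cdot\|^s$ on $X$. An *averaged Hessian* on $X$ is a bilinear form $H=\nabla^2(f*\eta)(y)$, where $y\in X$ and $\eta$ is a smooth, compactly supported probability density on $X$. It is positive definite because $f$ is strictly convex on every line.

For a positive definite form $H$, write $|h|_H=H[h,h]^{1/2}$. Its *distortion* is the ratio of the maximum to the minimum of $|\cdot|_H$ on the unit sphere of $X$. Let $R\in[1,\infty]$ be the supremum of the distortions of all averaged Hessians on all such $X$.

**Lemma 2.4.** *Let $d,k\in X$. Then $\langle Jy-J(y-d),k\rangle\le0$ for all $y\in X$ if and only if $H[d,k]\le0$ for all averaged Hessians $H$ on $X$.*

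*Proof.* By homogeneity, the first condition persists when $d$ is replaced by $td$, $t>0$. Convolve with $\eta$, divide by $t$ and let $t\downarrow0$ to get the second. Conversely, integrate $\nabla^2(f*\eta)[d,k]\le0$ along $[y-d,y]$ and let $\eta$ concentrate at $0$. ∎

**Lemma 2.5.** *Suppose $R<\infty$, and let $g=\nabla f$ on $X$.*

1. *For each $y\in X\setminus\{0\}$ there is a positive definite symmetric form $K$ on $X$, of distortion at most $R$, with $K[y,\cdot]=(s-1)g(y)$.*
2. *The mapping $g$ is locally Lipschitz on $X\setminus\{0\}$. Its derivative there is symmetric and positive definite wherever it exists.*

*Proof.* Fix $\eta$. Put $g_\varepsilon(y)=\int g(y-\varepsilon\xi)\eta(\xi)\,d\xi$, and let $H_\varepsilon(y)$ be the derivative of $g_\varepsilon$ at $y$. This is an averaged Hessian. Differentiating $g_{c\varepsilon}(cy)=c^{s-1}g_\varepsilon(y)$ at $c=1$ gives
$$H_\varepsilon(y)[y,\cdot]=(s-1)g_\varepsilon(y)+\int g(y-\varepsilon\xi)\operatorname{div}(\xi\eta(\xi))\,d\xi .$$
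The divergence has integral zero and $g$ is continuous. So the right side tends to $(s-1)g(y)$ locally uniformly as $\varepsilon\downarrow0$.

Since the distortion is at most $R$, the forms $H_\varepsilon(y)$, $\varepsilon\le1$, are uniformly bounded on compact subsets of $X\setminus\{0\}$. Hence $g$ is locally Lipschitz there. Any cluster point $K$ of $H_\varepsilon(y)$ has $K[y,y]>0$ and inherits the distortion bound, which proves (1). If $g$ is differentiable at $y$, then $H_\varepsilon(y)$ tends to its derivative. This completes (2). ∎

## 3. Main results

**Theorem 3.1.** *Let $\Phi$ be a residual rule and $\lambda=\lambda(\Phi)$. Suppose that (H1)–(H3) hold and that the problem is $\tau$-conditioned, with $\tau\ge1$ and $\tau\lambda<1$. Put*
$$\gamma=\frac{(1-\lambda)(1-\tau\lambda)}{(1+\lambda)^2}.$$
*In (1.3), take $t_n=0$ if $d_n=0$, and otherwise*
$$t_n^{q-1}=\omega_n\,\frac{q\|d_n\|^p}{C_q\|A^*\Phi(d_n)\|^q},\qquad\omega_n\in(0,1). \tag{3.1}$$
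*Assume that*

1. *$\beta_n\to0$ and $\sum\beta_n=\infty$;*
2. *$\liminf r_n>0$, and $\liminf\alpha_{n,0}\alpha_{n,i}>0$ for every $i$;*
3. *$\limsup\omega_n<\gamma$ and $\beta_n/\omega_n^{p-1}\to0$.*

*Then the steps are well defined and $x_n\to\Pi_\Gamma u$ strongly.*

The choice $\omega_n=\beta_n^{1/p}$ satisfies (3) and requires no knowledge of $\|A\|$, $\tau$ or $\lambda$.

*Proof.* We first prove that
$$\langle\Phi(d_n),Ax_n-Az\rangle\ge\gamma\|d_n\|^p\qquad\forall z\in\Gamma. \tag{3.2}$$
Suppose $d_n\ne0$, and put
$$d=\frac{d_n}{\|d_n\|},\qquad h=\frac{Ax_n-Az}{\|d_n\|},\qquad\psi=\frac{\Phi(d_n)}{\|d_n\|^{p-1}},\qquad m=m(Ax_n,d_n).$$
By (2.3) and (1.4), $\langle m,h\rangle\ge1$ and $\|h\|\le\tau$. By (1.5),
$$\langle\psi,k\rangle\le0\quad\Longrightarrow\quad\langle m,k\rangle\le\lambda\|k\|\ \text{ and }\ \langle\varphi_d,k\rangle\le\lambda\|k\|. \tag{3.3}$$
Since $\lambda\le\tau\lambda<1$, it follows that $a=\langle\psi,d\rangle>0$ and $c=\langle\psi,h\rangle/a>0$.

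Choose a unit vector $e$ with $\langle\psi,e\rangle=1$. Both $d-ae$ and $h-cd$ lie in $\ker\psi$, so (3.3) gives
$$1-a\le\langle\varphi_d,d-ae\rangle\le\lambda(1+a),\qquad 1-c\le\langle m,h-cd\rangle\le\lambda(\tau+c).$$
Hence $\langle\psi,h\rangle=ac\ge\gamma$, which is (3.2). In particular $A^*\Phi(d_n)\neq0$. Since $\|A^*\Phi(d_n)\|^q\le\|A\|^q\|d_n\|^p$, there is also $C>0$ with
$$t_n\ge C\omega_n^{p-1}\quad\text{whenever }d_n\neq0. \tag{3.4}$$

The rest follows the usual pattern for Halpern iterations. The set $\operatorname{Fix}T_i$ consists of the $z\in D$ satisfying the affine inequalities $\Delta_p(T_ix,z)-\Delta_p(x,z)\le0$ for all $x\in D$. Together with Lemma 2.2, this shows that $\Gamma$ is closed and convex. Let $z=\Pi_\Gamma u$ and $c_n=\Delta_p(x_n,z)$. By (2.1), (3.1) and (3.2),
$$\Delta_p(a_n,z)\le c_n-(\gamma-\omega_n)t_n\|d_n\|^p .$$
Since $D$ and $\widehat D$ are bounded, so are the sequences $x_n,a_n,u_n,y_n$. Expanding the definition of $\Delta_p$ gives
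$$\Delta_p(y_n,z)=\sum_{i=0}^N\alpha_{n,i}\big(\Delta_p(T_iu_n,z)-\Delta_p(T_iu_n,y_n)\big).$$
Combining these relations with (H2), (2.3) and (2.2), we obtain
$$c_{n+1}\le(1-\beta_n)(c_n-e_n)+\beta_nb_n,$$
where $b_n=\langle J_1u-J_1z,x_{n+1}-z\rangle$ is bounded and
$$e_n=(\gamma-\omega_n)t_n\|d_n\|^p+\Delta_p(a_n,u_n)+\sum_{i=0}^N\alpha_{n,i}\Delta_p(T_iu_n,y_n).$$
All terms of $e_n$ are nonnegative for large $n$. By Lemma 2.3, it suffices to show that $\delta_n=b_n-(1-\beta_n)e_n/\beta_n$ satisfies $\limsup\delta_n\le0$.

Suppose instead that $\delta_n\ge\varepsilon>0$ along a subsequence. Along it, $e_n=O(\beta_n)$. Then (3.4) and condition (3) give $d_n\to0$. Also
$$\|J_1a_n-J_1x_n\|^q=\frac q{C_q}\,\omega_nt_n\|d_n\|^p\to0,$$
so $a_n-x_n\to0$. Lemma 2.1 gives $a_n-u_n\to0$ and $T_iu_n-y_n\to0$ for $0\le i\le N$. Finally, $x_{n+1}-y_n\to0$ because $\beta_n\to0$.

Pass to a further subsequence along which $x_n\rightharpoonup\bar x$. By (H2) and the remark after Lemma 2.2, $\bar x\in\Gamma$. Thus $b_n\to\langle J_1u-J_1z,\bar x-z\rangle\le0$ by (1.1). This contradicts $b_n\ge\delta_n\ge\varepsilon$. ∎

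We turn to lower bounds. Say that $\Phi$ **fails at level $\tau$** if there is a $\tau$-conditioned problem, satisfying (H1)–(H3) and having a unique solution, with the following property. For some $u=x_1\in D\setminus\Gamma$, the sequence $\{x_n\}$ is constant for every choice of $t_n\ge0$, $r_n$, $\beta_n$ and $\alpha_{n,i}$.

All our examples consist of two segments. Given $v,d,h\in E_2$ with $d\neq0$, put $k=h-d$ and
$$
\begin{gathered}
E_1=(\mathbb R^2,\|\cdot\|_p),\qquad D=\{1\}\times[0,1],\qquad A(a,t)=av+th,\\
G=[v,v+k],\qquad F_1=F_2=0,\qquad T_i=I.
\end{gathered}\tag{3.5}
$$
Here $\widehat D=D$ and $T_r^{F_2}=\Pi_G$. The resolvent $T_r^{F_1}=\Pi_D$ sets the first coordinate equal to $1$ and truncates the second to $[0,1]$.

**Lemma 3.2.** *The rule $\Phi$ fails at level $\tau\ge1$ if there are $v,d,h$ such that*

- **(a)** $\langle\Phi(d),h\rangle\le0$;
- **(b)** $\langle m(v+h,d),h\rangle\ge\|d\|$, *that is,* $\langle J(v+h)-J(v+k),k\rangle\ge0$;
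- **(c)** $t\|h\|\le\tau\|v+th-\Pi_G(v+th)\|$ *for* $0\le t\le1$.

*Condition (c) holds whenever $\|h\|\le\tau\operatorname{dist}(h,\mathbb Rk)$.*

*Proof.* By (b), $h\ne0$. So (c) shows that $\Gamma=\{(1,0)\}$ and that (3.5) is $\tau$-conditioned. Take $u=x_1=(1,1)$ and suppose $x_n=(1,1)$. By (b) and (1.1), $\Pi_G(v+h)=v+k$, so $d_n=d$. By (a), the second coordinate of $J_1a_n$ is $1-t_n\langle\Phi(d),h\rangle\ge1$. Hence $u_n=y_n=x_{n+1}=(1,1)$. The last assertion follows from $G\subset v+\mathbb Rk$. ∎

Taking $h=d$ shows that $\Phi$ fails at level $1$ if $\langle\Phi(d),d\rangle\le0$ for some $d\ne0$. This covers the sign printed in [1].

**Theorem 3.3.** *Suppose $R<\infty$. Every residual rule $\Phi$ fails at every level $\tau\ge1$ with $\tau\lambda(\Phi)>1$. For $\Phi=J^p_{E_2}$, the problem can be chosen so that $\{x_n\}$ stays bounded away from the solution for all $u,x_1\in D\setminus\Gamma$ and all parameters.*

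*Proof.* By the preceding observation, we may assume $\langle\Phi(d),d\rangle>0$ for all $d\ne0$. By (1.5), there are $y,d,h$ with
$$\langle\Phi(d),h\rangle\le0,\qquad\|h\|<\tau\|d\|,\qquad\langle Jy-J(y-d),h-d\rangle>0. \tag{3.6}$$
The last inequality rules out $h=cd$ with $c\le0$, and the first rules out $c>0$. So $h$ and $d$ are linearly independent. The task is to place this configuration so that the error bound holds on the whole segment.

Let $X=\operatorname{span}\{y,d,h\}$. The last inequality in (3.6) is an open condition on $y\in X$. By Lemma 2.5 and the theorems of Rademacher and Fubini, we may assume that $[y-d,y]$ avoids $0$ and that $g$ is differentiable at almost every point of it. Integrating along this segment, we find $v_0\ne0$ at which the derivative $H$ of $g$ exists and satisfies $H[d,h]>H[d,d]$. The form $H$ is symmetric and positive definite.

Let $c$ decrease to $H[d,d]/H[d,h]\in(0,1)$. Then $k_c=ch-d$ tends to a nonzero vector, while $H[d,k_c]$ tends to $0$ through positive values. Therefore
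$$\frac{H[ch,k_c]}{H[k_c,k_c]}=1+\frac{H[d,k_c]}{H[k_c,k_c]}\longrightarrow1 .$$
Replacing $h$ by a suitable $ch$ and putting $k=h-d$, we can thus choose $\bar\sigma>1$ such that
$$H[d,k]>0,\qquad H[h-\bar\sigma k,k]<0,\qquad\|d\|-(\bar\sigma-1)\|k\|\ge\|h\|/\tau. \tag{3.7}$$
Condition (a) still holds. By differentiability at $v_0$, there is $t_0>0$ such that
$$\langle J(v+th)-J(v+tk),k\rangle>0>\langle J(v+th)-J(v+\bar\sigma tk),k\rangle \tag{3.8}$$
for $v=v_0$ and $0<t\le t_0$. By homogeneity, (3.8) holds for $v=v_0/t_0$ and $0<t\le1$. Fix this $v$. The case $t=1$ gives (b).

By (3.8), the convex function $a\mapsto\Delta_s(v+th,v+ak)$ has negative derivative at $a=t$ and positive derivative at $a=\bar\sigma t$. Its minimizer over $[0,1]$ is therefore $\sigma_tt$ for some $\sigma_t\in[1,\bar\sigma]$. So the residual at $v+th$ is
$$t(h-\sigma_tk)=t\big(d-(\sigma_t-1)k\big).$$
By (3.7), its norm is at least $t\|h\|/\tau$. This proves (c), and Lemma 3.2 applies.

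Now let $\Phi=J^p_{E_2}$. By (a), the convex function $a\mapsto\|ah-k\|^p$ has nonpositive derivative at $1$, hence on $(-\infty,1]$. Taking $a=1/\sigma$ gives
$$\langle\Phi(h-\sigma k),h\rangle\le0\quad\text{and}\quad\|h-\sigma k\|\ge\|d\|\qquad\forall\sigma\ge1. \tag{3.9}$$
Thus the second coordinate of $u_n$ is never smaller than that of $x_n$. By induction, the second coordinate of $x_n$ is at least the smaller of those of $u$ and $x_1$. ∎

Next we determine the size of the threshold. The constants below do not depend on $s$ or on the space.

**Theorem 3.4.** *We have*
$$\frac18\Big(R-\frac1R\Big)\le\lambda_*\le\frac54\Big(R-\frac1R\Big).$$
*In particular, $\lambda_*=\infty$ if and only if $R=\infty$. If $\lambda_*<\infty$, every residual rule satisfies $\lambda(\Phi)\ge\lambda_*/(2+\lambda_*)$.*

*Proof.* **Lower bound.** Assume $\lambda_*<\infty$, and let $H$ be an averaged Hessian on $X$. Apply Lemma 2.4 to $k=\|d\|h-\lambda_*\|h\|d$. For $d,h\in X$ with $d\ne0$, this gives
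$$\|d\|\,H[d,h]\le\lambda_*\|h\|\,H[d,d]\qquad\text{whenever }\langle\varphi_d,h\rangle=0. \tag{3.10}$$
Let $d_0$ and $e$ minimize and maximize $|\cdot|_H$ on the unit sphere, and suppose $\rho=|e|_H/|d_0|_H>1$.

By Gołąb's theorem [14, Section 4.3], the unit circle of a normed plane has length at most $8$ in its own norm. So $e$ is joined to $d_0$ or to $-d_0$ by an arc of the unit sphere of length at most $2$. Parametrize this arc as $c(t)$ with unit speed. Then $\langle\varphi_c,c'\rangle=0$, and (3.10), applied to $\pm c'$, gives $|(\log|c|_H)'|\le\lambda_*$. Hence $\rho\le \exp(2\lambda_*)$.

For a second estimate, take $d=d_0+e/\rho$ and $h=e-\langle\varphi_d,e\rangle d/\|d\|$. Since $\|h\|\le2$, (3.10) gives
$$\|d\|\,H[d,e]\le(1+2\lambda_*)H[d,d].$$
As $|d_0|_H=|e/\rho|_H$, we have $H[d,e]=\frac\rho2H[d,d]$. Also $\|d\|\ge1-1/\rho$. Hence $\rho\le3+4\lambda_*$.

Both estimates pass to $R$. If $\lambda_*\le1$, then $R-1/R\le2\sinh(2\lambda_*)\le8\lambda_*$. If $\lambda_*\ge1$, then $R\le7\lambda_*$.

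**Upper bound.** Assume $R<\infty$. Let $d,h$ be unit vectors with $\langle\varphi_d,h\rangle\le0$, let $y\in E_2$, and put $X=\operatorname{span}\{y,d,h\}$. Lemma 2.5 supplies a form $K$ of distortion at most $R$ with $K[d,h]\le0$.

We argue as for Wielandt's inequality [5, Section 7.4]. Given an averaged Hessian $H$ on $X$, put $d'=d/|d|_H$, $h'=h/|h|_H$ and $c=H[d',h']$. Then $|d'+h'|_K\le|d'-h'|_K$, so $|d'+h'|_H\le R^2|d'-h'|_H$. This says that $1+c\le R^4(1-c)$. Since $|h|_H\le R|d|_H$, we get
$$H[d,h]\le L\,H[d,d],\qquad L=R\,\frac{R^4-1}{R^4+1}=\Big(R-\frac1R\Big)\frac{R^4+R^2}{R^4+1}\le\frac54\Big(R-\frac1R\Big).$$
Lemma 2.4 with $k=h-Ld$ yields $\langle m(y,d),h\rangle\le L$.

**Other rules.** Let $0<\ell<\lambda_*$. Choose $y,d,h$ with $\|d\|=1$, $\|h\|\le1$, $\langle\varphi_d,h\rangle\le0$ and $\langle m(y,d),h\rangle\ge\ell$. The vector $h'=h-\frac\ell2d$ satisfies
$$\langle m(y,d),h'\rangle\ge\tfrac\ell2,\qquad\langle m(d,d),-h'\rangle\ge\tfrac\ell2,\qquad\|h'\|\le1+\tfrac\ell2 .$$
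The functional $\Phi(d)$ is nonpositive at one of $\pm h'$. Hence $\lambda(\Phi)\ge\ell/(2+\ell)$, and we let $\ell\uparrow\lambda_*$. ∎

**Theorem 3.5.** *Suppose $R=\infty$. Then every residual rule fails at every level $\tau>3$, and $J^p_{E_2}$ fails at every level $\tau>1$.*

*Proof.* **Arbitrary rules.** Fix $\varepsilon>0$ with $3(1+\varepsilon)\le\tau$. By Theorem 3.4, $\lambda_*=\infty$. For a unit vector $d$ with $\langle\varphi_d,h\rangle\le0$, replacing $h$ by $h-\langle\varphi_d,h\rangle d$ at most doubles its norm and does not decrease $\langle m(y,d),h\rangle$. So there are $y$ and unit vectors $d,h_0$ with
$$\langle\varphi_d,h_0\rangle=0,\qquad\langle m(y,d),h_0\rangle\ge\tfrac12+\tfrac1\varepsilon .$$
Applying $\varphi_d$ and then the triangle inequality gives
$$\|ah_0+bd\|\ge\max\{|b|,|a|/2\}\qquad\forall a,b\in\mathbb R. \tag{3.11}$$
Put $h'=h_0-d/2$, so that $\|h'\|\le3/2$.

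*Case 1: $\langle\Phi(d),h'\rangle\ge0$.* Take $h=-2h'=d-2h_0$ and $v=d-h$. Then (a) holds, and (b) holds because $\langle\varphi_d,h\rangle=1$. Here $k=-2h_0$, so (3.11) gives $\operatorname{dist}(h,\mathbb Rk)\ge1\ge\|h\|/3$.

*Case 2: $\langle\Phi(d),h'\rangle<0$.* Take $h=\varepsilon h'$ and $v=y-h$. Again (a) and (b) hold. For $\sigma\in\mathbb R$ we have $h'-\sigma k=ah_0+bd$, where $a=1-\sigma\varepsilon$ and $b=\sigma-a/2$. By (3.11),
$$1=a+\varepsilon(b+a/2)\le2(1+\varepsilon)\|h'-\sigma k\|.$$
Hence $\|h\|\le3(1+\varepsilon)\operatorname{dist}(h,\mathbb Rk)$.

In both cases Lemma 3.2 applies.

**The duality mapping.** Fix $\delta\in(0,1/16)$ with $(1+\delta)/(1-16\delta)\le\tau$. By uniform smoothness, there is $\theta\in(0,\delta)$ such that $\|\varphi_d-\varphi_{d_0}\|\le\delta/2$ whenever $\|d_0\|=1$ and $\|d-d_0\|\le\theta$.

Take an averaged Hessian $H$ of large distortion $\rho$. Rescale it so that, on the unit sphere, $|\cdot|_H$ has maximum $1$ at $e_0$ and minimum $1/\rho$ at $d_0$. In $\operatorname{span}\{d_0,e_0\}$ choose a unit vector $e$ with $\operatorname{dist}(e,\mathbb Rd_0)=1$, and choose its sign so that $\langle\varphi_{d_0},e\rangle\le0$. Writing $e_0=ae+bd_0$, we have $|a|\le1$ and $|b|\le2$. Hence $1-2/\rho\le|e|_H\le1$. Put
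$$e'=e-\delta d_0,\qquad d=d_0+\theta e,\qquad h=2\theta e',\qquad k=h-d.$$

Since $\langle\varphi_{d_0},e'\rangle\le-\delta$ and $\|e'\|\le2$, the choice of $\theta$ gives (a).

As $\rho\to\infty$, we have $H[d,d]\to\theta^2$ and $H[d,h]\to2\theta^2$. So $H[d,k]>0$ for large $\rho$. Lemma 2.4 then gives $y$ with $\langle Jy-J(y-d),k\rangle>0$, and (b) holds with $v=y-h$.

Finally, $\|e'-e\|=\delta$ and $\|k+d_0\|\le3\delta$. The point $\sigma k$ nearest to $e'$ has norm at most $2\|e'\|$, so $|\sigma|\le5$. Therefore
$$\operatorname{dist}(e',\mathbb Rk)\ge\|e+\sigma d_0\|-16\delta\ge1-16\delta\ge\|e'\|/\tau ,$$
and Lemma 3.2 applies. ∎

Theorems 3.1 and 3.3–3.5 combine as follows.

**Corollary 3.6.** *Let $E_2$ be any uniformly convex and uniformly smooth space of dimension at least two, and let $s>1$ and $\tau>1$.*

1. *If $\tau\lambda_*<1$, then (1.3) with $\Phi=J^p_{E_2}$ and the parameters of Theorem 3.1 converges strongly to $\Pi_\Gamma u$ on every $\tau$-conditioned problem satisfying (H1)–(H3).*
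2. *If $\tau\lambda_*>1$, then $J^p_{E_2}$ fails at level $\tau$.*
3. *Every residual rule fails at level $\tau$ if $0<\lambda_*<\infty$ and $\tau>1+2/\lambda_*$, or if $\lambda_*=\infty$ and $\tau>3$.*

**Corollary 3.7.**

1. *If $E_2$ is a Hilbert space, then every residual rule satisfies*
$$\lambda(\Phi)\ge\lambda_*=\frac{|s-2|}{2\sqrt{s-1}}.$$
2. *If $E_2$ is not isomorphic to a Hilbert space, or if it contains $(\mathbb R^2,\|\cdot\|_r)$ isometrically for some $r\ne2$, then $\lambda_*=\infty$.*
3. *Unless $E_2$ is a Hilbert space and $s=2$, every residual rule fails at some finite level.*

*Proof.* (1) Let $L=|s-2|/(2\sqrt{s-1})$ and $\rho^2=\max\{s-1,1/(s-1)\}$, so that $L=(\rho-1/\rho)/2$. We use the Kantorovich inequality [5, Section 7.4] in the following form. If a positive definite symmetric matrix $M$ has eigenvalue ratio at most $\rho^2$, the tangent of the angle between $d$ and $Md$ is at most $L$. If the ratio equals $\rho^2$, equality holds for some $d$.

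On any plane, the Hessian of $f$ at $y\neq0$ has eigenvalues $\|y\|^{s-2}$ and $(s-1)\|y\|^{s-2}$. Let $\|d\|=1$. If $[y-d,y]$ avoids $0$, integration gives $Jy-J(y-d)=Md$, where $M$ has eigenvalue ratio at most $\rho^2$. Hence $m(y,d)=d+w$ with $w\perp d$ and $\|w\|\le L$. If the segment contains $0$, the same holds with $w=0$. Thus $\lambda_*\le L$.

Conversely, given $\Phi$, choose orthonormal vectors $d,e$ with $\langle\Phi(d),e\rangle\le0$. By the equality case and orthogonal invariance, there is $y$ such that $m(cy,d)\to d+Le$ as $c\to\infty$. Taking $h=e$ in (1.5) gives $\lambda(\Phi)\ge L$.

(2) If $R<\infty$, all finite-dimensional subspaces of $E_2$ are $R$-isomorphic to Euclidean spaces. By Joichi's theorem [6], $E_2$ is then isomorphic to a Hilbert space.

On $(\mathbb R^2,\|\cdot\|_r)$, the function $f$ is smooth near $(1,\varepsilon)$ for $\varepsilon>0$, so its Hessian there is a limit of averaged Hessians. As $\varepsilon\downarrow0$, its diagonal entries are $s-1+o(1)$ and $(r-1+o(1))\varepsilon^{r-2}$. Hence $R=\infty$ when $r\ne2$. In both cases Theorem 3.4 gives the claim.

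(3) If $\lambda_*=0$, then $R=1$, so every plane in $E_2$ is Euclidean. Thus $E_2$ is a Hilbert space, and $s=2$ by (1). Otherwise Corollary 3.6(3) applies. ∎

**Remark 3.8.**

1. The examples use $F_1=F_2=0$ and $T_i=I$, so they are split feasibility problems in the sense of [4]. They satisfy the hypotheses on the data in [1, Theorem 3.1]. That theorem therefore remains false after the sign correction, for every range space of dimension at least two other than a Hilbert space with $s=2$.
2. The lower bounds concern directions determined by the current residual. They do not apply to $A^*(JAx_n-JT^{F_2}_{r_n}Ax_n)$, which uses $Ax_n$ and its resolvent separately, in the manner of Bregman monotone methods [2].
3. We do not decide the borderline case $\tau\lambda(\Phi)=1$. Nor do we claim that the numerical constants in Theorem 3.4 and Corollary 3.6(3) are optimal.

## 4. Numerical Example

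**Example 4.1.** Let $p=s=4$ and $E_2=(\mathbb R^2,\|\cdot\|_4)$, so that $\Phi(a,b)=J(a,b)=(a^3,b^3)$. In (3.5) take
$$v=(4,2),\qquad h=(2,-3),\qquad d=(1,1),\qquad k=(1,-4).$$
Then $\langle Jd,h\rangle=-1$. For $0<t\le1$, the mean value theorem gives
$$
\begin{aligned}
\langle J(v+th)-J(v+tk),k\rangle&=\big[(4+2t)^3-(4+t)^3\big]-4\big[(2-3t)^3-(2-4t)^3\big]\\
&\ge48t-48t=0.
\end{aligned}
$$
So the residual at $y=v+th$ is $t(h-\sigma_tk)$ with $\sigma_t\ge1$. By (3.9), the problem is $\tau$-conditioned with $\tau=(97/2)^{1/4}<2.64$. Its only solution is $(1,0)$, yet the second coordinate of $x_n$ never falls below the smaller of those of $u$ and $x_1$.

At the three points below, $w=\Pi_Gy=(5,-2)$, and all values are exact. A functional moves the iterate towards the solution only if its value at $h$ is positive.

| $t$ | $y-w$ | $\langle J(y-w),h\rangle$ | $\langle Jy-Jw,h\rangle$ |
|---|---|---|---|
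| $1$ | $(1,\ 1)$ | $-1$ | $161$ |
| $0.9$ | $(0.8,\ 1.3)$ | $-5.567$ | $117.253$ |
| $0.8$ | $(0.6,\ 1.6)$ | $-11.856$ | $77.424$ |

**Example 4.2.** For a Hilbert range space, Corollary 3.7(1) and Theorems 3.1 and 3.3 give the following thresholds, rounded to two decimals. They are optimal among all residual rules.

| $s$ | $2$ | $2.1$ | $2.5$ | $3$ | $4$ |
|---|---|---|---|---|---|
| $1/\lambda_*$ | $\infty$ | $20.98$ | $4.90$ | $2.83$ | $1.73$ |
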